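# The Second Derivative of the Likelihood for Imperfectly Observed Attractive Fields in the Plane

Claude

*Autonomous unpublished manuscript*

**Summary.** Younes proved that the normalized second derivative of the log-likelihood of an imperfectly observed Gibbs field converges almost surely under Dobrushin's condition. We remove this condition for attractive potentials of bounded range on $\mathbf Z^2$, with a finite state space, an external field among the parameters, and any site by site observation. For every true parameter outside a closed null set, convergence holds on an open set of full measure which contains the true parameter. It is almost sure, locally uniform, and uniform in the edge condition. The criterion is finiteness of a susceptibility, and it is also necessary for such convergence of each of the two terms of the second derivative. For arbitrary stationary ergodic data we obtain convergence in measure.

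## 1. Introduction

Let $X$ be a Gibbs field with parameter $\theta_*$, of which only $Y_s=b(X_s)$ is seen on a large square. Maximum likelihood estimation by stochastic gradient depends on the shape of the likelihood. Theorem 3 of Younes [15] describes this shape by giving the almost sure limit of the normalized second derivative at a parameter $\theta$. It assumes the Dobrushin–Simon condition at $\theta$ and at $\theta_*$. That condition requires weak interactions, and it is used because it passes to the law of $X$ given $Y$. Whether a weaker mixing property can be passed on in this way is left open in [15].

Comets and Gidas [4] later proved consistency of the estimator regardless of phase transitions, but consistency does not control second derivatives. Rebeschini and van Handel [13] showed that conditioning can destroy mixing, and that a qualitative form of mixing survives in certain monotone models. Rates are known for the Ising model: for all external fields above the critical temperature (Ding, Song and Sun [5]), and in the plane at all temperatures for independent Gaussian fields (Ding and Xia [6], Aizenman, Harel and Peled [1]). For Ising ferromagnets in zero field, finite susceptibility implies exponential decay (Simon [14]), by an inequality which is not available for general attractive potentials.

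We treat all attractive potentials of bounded range in the plane that have an external field parameter. The function $b$ is arbitrary: it need not be monotone, and the observation need not contain noise. The log-likelihood is the difference of the logarithms of two partition functions. For mixing data, we show that the second derivative of either one converges uniformly near $\theta$ exactly when the corresponding pressure has bounded second difference quotients at $\theta$ in the direction of the field. This holds almost everywhere by convexity. At $\theta_*$ it passes from $X$ to the conditional field, because the limiting likelihood is maximal there.

Several ingredients are borrowed. Proposition 1(i) adapts the surface tension bound of Aizenman and Peled [2]. Comparison with a slightly shifted field is used in [2, 6]. Finite-size criteria for attractive systems are found in Martinelli and Olivieri [9] and in [2]. Our treatment of the edge follows the idea of Martinelli, Olivieri and Schonmann [10], which van den Berg [3] extended to random interactions. Section 4.4 uses Newman's method [11]. What we believe to be new is the way two estimates meet: finite susceptibility makes the influence of an edge at distance $r$ of order at most $1/r$, while an influence $o(r^{-1}\log r)$ already forces rapid decay.

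Section 2 describes the fields and estimates the influence of the edge. Section 3 introduces the susceptibilities. The theorems are stated and proved in Sect. 4, and Sect. 5 gives their consequence for estimation.

## 2. Random Fields

### 2.1. Generalities

We write $|s|$ for the maximum norm on $\mathbf Z^2$, $Q_r(s)=\{t:|t-s|\le r\}$, $Q_r=Q_r(0)$, and $T_s$ for the shifts. Let $F,G$ be finite sets, $b$ a map from $F$ onto $G$, and $\Theta$ an open set of parameters. For a potential $(\lambda_C(\theta,x))$ on $F^{\mathbf Z^2}$, a finite set $V$, an edge condition $x'\in F^{V^c}$ and $y\in G^{\mathbf Z^2}$, put

$$\Lambda_V=\sum_{C\cap V\ne\emptyset}\lambda_C,\qquad Z_V^y(\theta,x')=\sum_{x\in F^V:\ b(x_s)=y_s,\ s\in V}e^{-\Lambda_V(\theta,x\cdot x')}.$$

Let $\pi_V^y(\cdot|x')$ be the probability defined by the terms of this sum. A constant $b$ gives the ordinary Gibbs specification, and we then omit $y$. Thus every statement about a general $b$ also applies to $X$ itself.

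The data $Y$ form a stationary ergodic field with law $\mathbf P$ and expectation $\mathbf E$. The total variation distance between marginals on $A$ is $\|\mu-\nu\|_A\in[0,1]$. A sequence is *rapidly decreasing* if it is $O(r^{-k})$ for all $k$. Constants $K,c>0$ do not depend on $y$, on edge conditions or on the size of domains. They are uniform for $\theta$ in a compact set.

### 2.2. Assumptions

**Assumption 1.** The potential is shift invariant and twice continuously differentiable in $\theta$. There is an integer $\gamma\ge1$ such that $\lambda_C=0$ when $\operatorname{diam}C\ge\gamma$.

This is the assumption of [15], and it is always in force.

**Assumption 2.** We have $\Theta=\mathbf R\times\Theta'$, and there is a function $\varphi:F\to\mathbf R$ such that, with $\sigma_s=\varphi(x_s)$:

i) for $|C|\ge2$, $\lambda_C$ depends on $x$ only through $\sigma$, and
$$\lambda_C(\theta,\sigma\vee\tau)+\lambda_C(\theta,\sigma\wedge\tau)\le\lambda_C(\theta,\sigma)+\lambda_C(\theta,\tau);$$

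ii) the first coordinate $\theta_1$ enters only through a term $-\theta_1\sigma_s$ in $\lambda_{\{s\}}$.

Pair potentials which are convex functions of $\sigma_s-\sigma_t$ satisfy i). This includes Ising ferromagnets, and quadratic or total variation models for grey levels. Single site potentials are otherwise free, so any memoryless noise with positive transition probabilities is allowed. For this, take $x_s$ to be the pair (grey level, observation), and let $\varphi$ and $b$ be the two projections.

### 2.3. Uniqueness and Mixing

**Condition M.** There is a rapidly decreasing sequence $\varepsilon_r$ such that $|\mathbf E(fg)-\mathbf Ef\,\mathbf Eg|\le\varepsilon_r$ whenever $f,g$ take values in $[0,1]$, $f$ depends on $Y$ in $Q_r$, and $g$ depends on $Y$ outside $Q_{2r}$.

**Condition W at $\theta$.** There are a compact neighbourhood $\mathcal K$ of $\theta$ and functions $\rho_r(y)\in[0,1]$, depending on $y$ in $Q_r$, such that $\mathbf E\rho_r$ is rapidly decreasing and

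$$\|\pi_V^y(\cdot|x')-\pi_V^y(\cdot|x'')\|_A\le\sum_{s\in A}\rho_{r_s}(T_sy).\tag{1}$$

This is required for all parameters in $\mathcal K$, all $y,x',x''$, all finite $A\subset V$, and all radii with $Q_{r_s}(s)\subset V$.

Condition W is a variant of the weak mixing in expectation of [3]. It implies that, almost surely, the laws $\pi_V^Y(\cdot|x')$ converge uniformly on $\mathcal K$ to a unique Gibbs state. Whenever this state is unique, we denote its expectation and covariance by $E_\theta^Y$ and $\operatorname{Cov}_\theta^Y$.

If W holds at $\theta_*$ for constant $b$, the Gibbs field $X$ is unique and stationary. Every site by site function of it then satisfies M, with $\varepsilon_r=|Q_r|\rho_r$.

The Dobrushin–Simon condition implies W for every $b$, with $\rho_r$ deterministic and exponentially small. This follows from Dobrushin's comparison theorem ([7], Theorem 8.20), since the condition is preserved when the state spaces are restricted.

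### 2.4. Influence of the Edge

Let Assumption 2 hold. Under $\pi_V^y(\cdot|x')$, the $x_s$ are independent given $\sigma$, with laws which do not involve $x'$. Total variation distances and density ratios may therefore be computed for $\sigma$.

The law of $\sigma$ is positive on a product of chains. It satisfies the FKG inequality, and by Holley's theorem it increases stochastically with the edge condition and with the field at each site. Stochastically ordered laws have an ordered coupling, by Strassen's theorem. These facts can be found in [8], Sect. 4.

Let $\mu_V^\pm=\mu_{V,\theta}^\pm$ correspond to the edge conditions where $\varphi$ is maximal or minimal. Put

$$d_r(s)=\mu_{Q_r(s)}^+(\sigma_s)-\mu_{Q_r(s)}^-(\sigma_s),\qquad m(r)=\mathbf E\,d_r(0).$$

Both are nonincreasing in $r$. If $Q_r(s)\subset V$, every $\pi_V^y(\sigma_s|x')$ lies between the two expectations defining $d_r(s)$. Since $\varphi$ takes finitely many values, we get the following.

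**Result 1.** *In an ordered coupling of two laws $\pi_V^y(\cdot|x')$ and $\pi_V^y(\cdot|x'')$, the values of $\sigma_s$ differ with probability at most $Kd_r(s)$, provided $Q_r(s)\subset V$. By comparison with $\mu_V^+$, inequality (1) holds at the given parameter with $\rho_r=\min(1,Kd_r(0))$.*

**Proposition 1.** *Let $r\ge2\gamma$, $R\ge0$, $U=Q_R$, $V=Q_{R+3r}$, and*

$$w=\frac1r\sum_{R+r<|s|\le R+2r}d_r(s).$$

*Let $\mu,\mu'$ be the laws $\pi_V^y$ for two edge conditions. Then:*

(i) *their marginals on $U$ satisfy $\mu\le e^{Kw}\mu'$;*

(ii) $\|\mu-\mu'\|_U\le Kw/\log r+Ke^{-\sqrt r}$.

*Proof.* Consider the $q=\lfloor r/\gamma\rfloor$ rings

$$\Gamma_k=\{s:R+2r-k\gamma<|s|\le R+2r-(k-1)\gamma\},\qquad1\le k\le q.$$

No interaction joins the inside of a ring to its outside. For each of their sites, $Q_r(s)\subset V\setminus U$.

(i) Choose a ring $\Gamma$ with $\sum_{s\in\Gamma}d_r(s)\le2\gamma w$. By the Markov property, the density of $\mu$ with respect to $\mu'$ on $\Gamma$ and its inside is $e^\Phi$, where $\Phi$ depends only on $\sigma_\Gamma$. Changing one coordinate multiplies each marginal probability by a bounded factor, so it changes $\Phi$ by at most $K$.

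For a configuration $u$ on $U$ we have $\mu(u)/\mu'(u)=\mu'(e^\Phi|u)=1/\mu(e^{-\Phi}|u)$. Jensen's inequality gives

$$\mu'(\Phi|u)\le\log\frac{\mu(u)}{\mu'(u)}\le\mu(\Phi|u).$$

These conditional laws are of the form $\pi_{V\setminus U}^y$. By Result 1, both bounds are within $Kw$ of $\mu_{V\setminus U}^+(\Phi)$, which does not depend on $u$. The logarithm takes a nonnegative value and a nonpositive value, so it is bounded by $2Kw$.

(ii) We may assume $\mu=\mu_V^+$. Under both laws, $(\sigma_{\Gamma_k})_k$ is a Markov chain, with the same transitions. Couple the first rings in an ordered way. Suppose the configurations on $\Gamma_k$ are ordered and differ at $N_k$ sites.

The two conditional laws $\alpha,\alpha'$ on $\Gamma_{k+1}$ are ordered, and $\alpha\ge e^{-K_1N_k}\alpha'$ pointwise. Their pointwise minimum thus has mass at least $e^{-K_1N_k}$. Subtracting this minimum from both leaves two measures of equal mass which are still ordered. Hence there is an ordered coupling in which $N_{k+1}=0$ with probability at least $e^{-K_1N_k}$. We use it at every step. The value $0$ is absorbing, and $\|\mu-\mu'\|_U$ is at most the probability that $N_q>0$.

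Put $N=\log r/(4K_1)$. By Result 1, $\sum_kN_k$ has mean at most $Krw$. So the probability that $N_k>N$ for at least half of the indices $k<q$ is at most $Kw/\log r$. Otherwise, $N_q>0$ requires at least $(q-1)/2$ failed attempts, each with conditional probability of success at least $r^{-1/4}$. This has probability at most $(1-r^{-1/4})^{(q-1)/2}\le Ke^{-\sqrt r}$. ∎

## 3. Likelihood and Susceptibility

### 3.1. Likelihood

The data are observed on $D=Q_n$. As in [15], the likelihood with edge condition $x'$ is $\psi_\theta(y|x')=Z_D^y(\theta,x')/Z_D(\theta,x')$. Primes on energies denote derivatives in $\theta$, and var and cov refer to $\pi_D^y(\cdot|x')$. Put

$$H_D^b(\theta)=\frac1{|D|}\frac{d^2}{d\theta^2}\log Z_D^y(\theta,x')=\frac1{|D|}\big(\operatorname{var}\Lambda_D'-\pi_D^y(\Lambda_D''|x')\big).$$

A superscript $0$ will stand for constant $b$. Then

$$L_D(\theta):=\frac1{|D|}\frac{d^2}{d\theta^2}\log\psi_\theta(y|x')=H_D^b(\theta)-H_D^0(\theta).\tag{2}$$

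### 3.2. Susceptibility

The pressure

$$p^b(\theta)=\lim_{n\to\infty}|D|^{-1}\log Z_D^Y(\theta,x')$$

exists almost surely and in mean, uniformly in $x'$ and locally uniformly in $\theta$ (see also [4]). Indeed, cut $D$ into translates of $Q_k$ and average over the position of the grid. This shows that $\log Z_D^Y$ is within $O(n^2/k+nk)$ of $|Q_k|^{-1}\sum_{s\in D}\log Z_{Q_k(s)}^Y$, computed with a constant edge condition. The ergodic theorem applies to this sum, and all the normalized functions are locally Lipschitz in $\theta$ with a common constant.

Under Assumption 2, $p^b$ is convex in the direction $e=(1,0,\dots,0)$. Define

$$\Delta^b(\theta,\delta)=p^b(\theta+\delta e)+p^b(\theta-\delta e)-2p^b(\theta),$$

$$\chi^b(\theta)=\limsup_{\delta\downarrow0}\delta^{-2}\Delta^b(\theta,\delta),\qquad\mathcal R^b=\{\theta:\chi^b(\theta)<\infty\}.$$

The set $\mathcal R^b$ depends on $\mathbf P$, while $\mathcal R^0$ depends only on the model.

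**Result 2.** *Let Assumption 2 hold.*

(i) *The complement of $\mathcal R^b$ has Lebesgue measure zero.*

(ii) *If $Y=b(X)$ for a stationary ergodic Gibbs field $X$ with parameter $\theta_*$, then $p^b-p^0$ is maximal at $\theta_*$, and $\chi^b(\theta_*)\le\chi^0(\theta_*)$.*

(iii) *For all $k$ and all $\delta>0$,*

$$\mathbf E\,\mu_{Q_k,\theta+\delta e}^-(\sigma_0)-\mathbf E\,\mu_{Q_k,\theta-\delta e}^+(\sigma_0)\le\Delta^b(\theta,2\delta)/\delta.\tag{3}$$

*Proof.* (i) A convex function of one variable has a second order expansion almost everywhere. Apply Fubini's theorem.

(ii) The true law $\psi^*$ of $Y_D$ is a mixture of the $\psi_{\theta_*}(\cdot|x'')$. Hence $|\log\psi^*-\log\psi_{\theta_*}(\cdot|x')|\le Kn$. For fixed $x'$, Jensen's inequality gives $\mathbf E\log\psi_\theta\le\mathbf E\log\psi^*$. So $p^b-p^0$ is maximal at $\theta_*$, and its second differences there are nonpositive.

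(iii) By convexity, with the minimal edge condition,

$$\log Z_D^Y(\theta+2\delta e)-\log Z_D^Y(\theta+\delta e)\ge\delta\sum_{s\in D}\mu_{D,\theta+\delta e}^-(\sigma_s).$$

If $Q_k(s)\subset D$, replacing $D$ by $Q_k(s)$ lowers the corresponding term. The first expectation in (3) is therefore at most $[p^b(\theta+2\delta e)-p^b(\theta+\delta e)]/\delta$. In the same way, the second is at least $[p^b(\theta-\delta e)-p^b(\theta-2\delta e)]/\delta$. Subtract, and use $\Delta^b(\theta,\delta)\ge0$. ∎

## 4. Second Derivative of the Likelihood

### 4.1. Notations

Let $\beta=\sum_{\max C=0}\lambda_C$, the maximum being lexicographic. It depends only on the coordinates in $Q_\gamma$. Put

$$H^b(\theta)=\sum_{s\in\mathbf Z^2}\mathbf E\operatorname{Cov}_\theta^Y(\beta',\beta'\circ T_s)-\mathbf E\,E_\theta^Y(\beta'').\tag{4}$$

Then $H^b-H^0=-I+S$, where $I$ and $S$ are the matrices of [15]:

$$I(\theta)=\sum_s\operatorname{Cov}_\theta(\beta',\beta'\circ T_s)-\sum_s\mathbf E\operatorname{Cov}_\theta^Y(\beta',\beta'\circ T_s),\qquad S(\theta)=E_\theta(\beta'')-\mathbf E\,E_\theta^Y(\beta'').$$

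Almost sure uniqueness of the Gibbs states involved, and absolute convergence of the series, are part of the conclusions below.

We also write $\Lambda_D=\sum_{s\in Q_{n+\gamma}}\beta_s$, where $\beta_s$ collects the $\lambda_C$ with $\max C=s$ and $C\cap D\ne\emptyset$. For $s\in D$ we have $\beta_s=\beta\circ T_s$.

### 4.2. Theorems

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $b$ be arbitrary. The set $\mathcal R^0$ is open and its complement has measure zero. For $\theta_*\in\mathcal R^0$ the Gibbs field $X$ is unique, and for $Y=b(X)$ the following hold.*

(i) *The set $\mathcal R^0\cap\mathcal R^b$ is open, contains $\theta_*$, and has a complement of measure zero.*

(ii) *Almost surely, $L_D\to-I+S$, uniformly on compact subsets of $\mathcal R^0\cap\mathcal R^b$ and uniformly in the edge condition.*

(iii) *The limit is continuous. Its value at $\theta_*$ is $-I_*$, where*
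$$I_*=\sum_s\operatorname{Cov}_{\theta_*}\big(E_{\theta_*}(\beta'|Y),E_{\theta_*}(\beta'\circ T_s|Y)\big).$$

It rests on the following characterization.

**Theorem 2.** *Let Assumption 1 hold, let $Y$ satisfy Condition M, and fix $\theta$. Consider the statements:*

(a) $\chi^b(\theta)<\infty$;

(b) $\Delta^b(\theta,\delta)=o(\delta^2\log(1/\delta))$ *as $\delta\downarrow0$;*

(c) *Condition W holds at $\theta$;*

(d) *on some neighbourhood of $\theta$, almost surely, $H_D^b$ converges uniformly in the parameter and in the edge condition.*

*Then (c) implies (d), and the limit is (4). Under Assumption 2, the four statements are equivalent.*

By Sect. 2.3 and (2), the first assertion contains Theorem 3 of [15], for attractive and non-attractive potentials alike.

The last theorem makes no mixing assumption. It applies to every $\theta_*$ and every ergodic phase, and also to data which do not come from the model.

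**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $Y$ be any stationary ergodic field. Then $I$ and $S$ are defined on $\mathcal R^0\cap\mathcal R^b$, hence almost everywhere. Take any sequence of edge conditions, which may depend on $Y$ but not on $\theta$. For every compact $\mathcal K\subset\Theta$ and every $\varepsilon>0$,*

$$\int_{\mathcal K}\mathbf P\big(\|L_D(\theta)+I(\theta)-S(\theta)\|>\varepsilon\big)\,d\theta\longrightarrow0.$$

### 4.3. Proof of Theorems 1 and 2

#### 4.3.1. First Step

Let Assumption 2 hold, and put $a(r)=r\,m(r)$. We show, without Condition M, that

$$\text{(a) implies }a(r)=O(1),\qquad\text{(b) implies }a(r)=o(\log r).\tag{5}$$

Take $R=r$ in Proposition 1, so that $U=Q_r$, $V=Q_{4r}$ and $\mathbf Ew\le Kr\,m(r)$. Let $M=\sum_{s\in U}\sigma_s$. For $\delta>0$,

$$\delta\,\mu_V^+(M)\le\log\mu_V^+(e^{\delta M})\le Kw+\log\mu_V^-(e^{\delta M})\le Kw+\delta\,\mu_{V,\theta+\delta e}^-(M).$$

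The first inequality is Jensen's and the second is Proposition 1(i). For the third, convexity bounds the logarithm by $\delta$ times the mean of $M$ with the field raised by $\delta$ on $U$. Raising the field on the rest of $V$ increases this mean.

Adding the symmetric inequality for $-M$, we obtain

$$\sum_{s\in U}(\mu_V^+-\mu_V^-)(\sigma_s)\le\frac{2Kw}\delta+\sum_{s\in U}(\mu_{V,\theta+\delta e}^--\mu_{V,\theta-\delta e}^+)(\sigma_s).$$

In the terms of index $s$, replace $V$ by the larger square $Q_{5r}(s)$. The left side decreases and the right side increases. Taking expectations and using (3), we get

$$m(5r)\le\frac{K_2\,m(r)}{\delta r}+\frac{\Delta^b(\theta,2\delta)}\delta.$$

The choice $\delta=10K_2/r$ gives

$$a(5r)\le\tfrac12a(r)+Kr^2\Delta^b(\theta,20K_2/r).$$

This proves (5) along the powers of $5$. Since $m$ is monotone, (5) follows for all $r$.

#### 4.3.2. Second Step

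We prove that (b) implies (c) under Assumption 2. Take $R=2r$ in Proposition 1, so that $U=Q_{2r}$ and $V=Q_{5r}$. The conditional mean of $\sigma_0$ given the outside of $Q_r$ is a function of $\sigma_U$, with oscillation at most $d_r(0)$. By Proposition 1(ii),

$$d_{5r}(0)\le d_r(0)\Big(\frac K{r\log r}\sum_{3r<|s|\le4r}d_r(s)+Ke^{-\sqrt r}\Big).\tag{6}$$

Fix a compact neighbourhood of $\theta$, and let $\mathcal K$ be a smaller one, to be chosen. Inequality (6) remains true for $\bar d_r=\sup_{\mathcal K}d_r$, with constants independent of $\mathcal K$. For $|s|>3r$, $\bar d_r(s)$ depends on $Y$ outside $Q_{2r}$. So Condition M gives, for $\bar a(r)=r\,\mathbf E\bar d_r(0)$,

$$\bar a(5r)\le\frac{K_3}{\log r}\,\bar a(r)^2+\eta_r,\tag{7}$$

where $\eta_r$ is rapidly decreasing and independent of $\mathcal K$.

By (5), we can choose $r_0$ so that, with $A=\log r_0/(2K_3)$, we have $a(r_0)<A$ and $\eta_r\le A/2$ for $r\ge r_0$. The function $d_{r_0}(0)$ is continuous in the parameter and depends on finitely many $y_s$. We can therefore choose $\mathcal K$ so that $\bar a(r_0)\le A$.

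Put $a_j=\bar a(5^jr_0)$. By induction, (7) gives $a_{j+1}\le a_j/2+\eta_{5^jr_0}\le A$, so that $a_j\to0$. For each $k$, (7) then gives $a_{j+1}\le5^{-k-1}a_j+\eta_{5^jr_0}$ for large $j$, whence $a_j=O(5^{-kj})$.

Thus $\mathbf E\bar d_r(0)$ is rapidly decreasing. By Result 1, Condition W holds with $\rho_r=\min(1,K\bar d_r(0))$.

#### 4.3.3. Third Step

This step and the next prove that (c) implies (d), without Assumption 2. All estimates are uniform on $\mathcal K$ and in $x'$.

For $r\ge\gamma$, put $\bar\rho_r(s)=\sum_{t\in Q_\gamma(s)}\rho_{r-\gamma}(T_tY)$. If $|t-s|>r+\gamma$, conditioning on the outside of $Q_r(s)$ and using (1) gives

$$\|\operatorname{Cov}_\theta^Y(\beta'\circ T_s,\beta'\circ T_t)\|\le K\bar\rho_r(s),\qquad\|\operatorname{cov}(\beta_s',\beta_t')\|\le K\bar\rho_r(s),\tag{8}$$

the second bound requiring $Q_r(s)\subset D$. Consequently

$$\Psi_\theta(Y)=\sum_t\operatorname{Cov}_\theta^Y(\beta',\beta'\circ T_t)-E_\theta^Y(\beta'')$$

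is an integrable random element of the separable Banach space of continuous matrix functions on $\mathcal K$. Its mean is $H^b$.

Put $\ell=\lfloor n^{1/10}\rfloor$ and $D^\circ=Q_{n-4\ell}$. By the ergodic theorem in this Banach space, almost surely,

$$|D|^{-1}\sum_{s\in D^\circ}\Psi_\theta(T_sY)\to H^b(\theta)\quad\text{uniformly on }\mathcal K.\tag{9}$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

$$\rho_r(T_sY)\le r^{-100}\quad\text{for all }s\in Q_{2n}\text{ and }r\ge\ell/2.\tag{10}$$

We compare (9) with

$$|D|H_D^b=\sum_s\Big[\sum_t\operatorname{cov}(\beta_s',\beta_t')-\pi_D^Y(\beta_s''|x')\Big].$$

Let $s\in D^\circ$. If $|t-s|\le2\ell$, then (1), with radii $\ell$, and (10) show that the finite and infinite volume covariances differ by $O(n^{-10})$. The same holds for the means of $\beta_s''$. The terms with $|t-s|>2\ell$ add up to $O(n^{-8})$ in both volumes, by (8) and (10). So the bracket equals $\Psi_\theta(T_sY)+O(n^{-8})$.

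It remains to show that the sites $s$ of the frame $B=Q_{n+\gamma}\setminus D^\circ$ contribute $o(n^2)$. We have $|B|=O(n\ell)$, which disposes of the terms $\beta_s''$. Pairs with $t\in D^\circ$ contribute $O(n\ell^3)$, by (8) applied at $t$. Among the pairs in $B\times B$, there are $O(n^{3/2}\ell^2)$ for which $|t-s|\le2\sqrt n$ or $s$ is within $3\sqrt n$ of a corner of $D$. All these quantities are $o(n^2)$.

#### 4.3.4. Fourth Step

We show that, almost surely for large $n$, all the remaining pairs satisfy

$$\|\operatorname{cov}(\beta_s',\beta_t')\|\le Ke^{-c\ell}.\tag{11}$$

The four sides are treated alike, so suppose that $s$ is near the bottom one. Put $z=(s_1,-n)$ and, for $1\le j\le J=\ell^2+1$,

$$V_j=Q_{10\ell j}(z)\cap D,\qquad\Gamma_j=(Q_{10\ell j+\gamma}(z)\cap D)\setminus V_j.$$

For large $n$, the coordinates in $D$ on which $\beta_s$ depends lie in $V_1$, and $\beta_t$ does not depend on the coordinates in $V_J$.

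Fix a component $f$ of $\beta_s'$. Let $\omega_j$ be the oscillation of $\pi_{V_j}^Y(f|x'')$ over the $x''$ which agree with $x'$ outside $D$. It suffices to bound $\omega_J$. This conditional mean depends on $x''$ only through $\Gamma_j$. Hence $\omega_{j+1}\le\tau_j\omega_j$, where $\tau_j\le1$ is the largest total variation distance on $\Gamma_j$ between two laws $\pi_{V_{j+1}}^Y(\cdot|x'')$.

For $u\in\Gamma_j$, let $h(u)=u_2+n$ be its height. We use (1) with radii $\min(h(u),\ell)$. By (10), the sites of height at least $\ell$ contribute at most $1/4$. The other sites form two vertical legs of width $\gamma$.

Fix $k$ with $\gamma\sum_{i\ge k}\mathbf E\rho_i\le1/16$. Call a leg *good* if the sum of $\rho_{h(u)}(T_uY)$ over its sites of height at least $k$ is at most $1/8$. This has probability at least $1/2$. Call $j$ good if both of its legs are good.

Suppose $j$ is good, and remove from $\Gamma_j$ the sites of height less than $k$, of which there are at most $2\gamma k$. On what remains, any two of the laws are at distance at most $1/2$. A fixed configuration of the removed sites, compatible with $Y$, has conditional probability at least $c$ given all the other sites. Therefore $\tau_j\le1-c/2$.

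The goodness of a leg depends on $Y$ in $Q_{2\ell}(z\pm(10\ell j,0))$, and these centres are at least $10\ell$ apart. Applying Condition M to one leg at a time, the probability that none of $\ell$ consecutive indices is good is at most $(3/4)^\ell+2\ell\varepsilon_{2\ell}$. This remains summable in $n$ after a union bound over the $O(n)$ points $z$ and the $\ell$ successive groups of indices.

So, almost surely for large $n$, every $z$ has at least $\ell$ good indices. This gives (11), and completes the proof that (c) implies (d).

#### 4.3.5. Last Step

Clearly (a) implies (b). Under (d), the $(1,1)$ entry of $H_D^b$ is bounded near $\theta$, uniformly for large $n$. Integrating twice in $\theta_1$ and letting $n\to\infty$ gives $\Delta^b(\theta,\delta)=O(\delta^2)$, which is (a). This proves Theorem 2.

We turn to Theorem 1. For constant $b$, Condition M is trivial. Since (c) is an open condition, $\mathcal R^0$ is open. If $\theta_*\in\mathcal R^0$, then $X$ is unique and $Y$ satisfies M, by Sect. 2.3. Hence $\mathcal R^b$ is open too, and Result 2 gives the assertions on measure and $\theta_*\in\mathcal R^b$.

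Assertion (ii) and the continuity of the limit follow from (2), Theorem 2 and a countable covering.

Finally, the law of $X$ given $Y$ is almost surely a Gibbs state for $\pi^Y$ at $\theta_*$ ([15], Sect. 2.4), so it is the unique one. Thus $S(\theta_*)=0$, and the formula of total covariance gives $I(\theta_*)=I_*$. ∎

### 4.4. Proof of Theorem 3

By (2), it suffices to treat $H_D^b$. Until the last step, we fix $\theta\in\mathcal R^b$. By (5), $m(r)=O(1/r)$. Hence $d_r(s)\to0$ almost surely, and the Gibbs state is unique.

#### 4.4.1. First Step

Let $A$ be finite. Raise the field by $\delta$ on $A$ in $\mu_{Q_k}^-$, and lower it by $\delta$ on $A$ in $\mu_{Q_k}^+$. By monotonicity, (3) still holds for these two laws. Let $k\to\infty$, divide by $2\delta$, and let $\delta\to0$. This gives

$$\sum_{s\in A}\mathbf E\operatorname{Cov}_\theta^Y(\sigma_0,\sigma_s)\le2\chi^b(\theta).\tag{12}$$

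The terms are nonnegative by the FKG inequality.

Let $o_s(f)$ be the oscillation of a local function $f$ in the coordinate $x_s$. In finite or infinite volume,

$$|\operatorname{Cov}(f,g)|\le K\sum_{s,t}o_s(f)\,o_t(g)\big(\operatorname{Cov}(\sigma_s,\sigma_t)+1_{s=t}\big).\tag{13}$$

Indeed, the covariance given $\sigma$ is at most $\sum_so_s(f)o_s(g)$ in absolute value, by independence. The functions $K\sum_so_s(f)\sigma_s\pm E(f|\sigma)$ are increasing, and so are their analogues for $g$. The FKG inequality for these functions bounds the covariance of the conditional means, as in [11].

By (12) and (13), the series (4) converges absolutely. Result 1 and the ergodic theorem show that $|D|^{-1}\pi_D^Y(\Lambda_D''|x')\to\mathbf E\,E_\theta^Y(\beta'')$ in mean. By polarization, it remains to study $|D|^{-1}\operatorname{var}(\xi\cdot\Lambda_D')$ for a fixed vector $\xi$.

#### 4.4.2. Second Step

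Fix $0<\eta<1/10$. Put $r=\lfloor\eta n\rfloor$, $D'=Q_{n-4r}$, $f_s=\xi\cdot\beta'\circ T_s$, and

$$\zeta_n=|D'|^{-1/2}\sum_{s\in D'}(f_s-E_\theta^Yf_s),\qquad v=\sum_s\mathbf E\operatorname{Cov}_\theta^Y(f_0,f_s).$$

By (12), (13) and the ergodic theorem, $E_\theta^Y\zeta_n^2\to v$ in $L^1(\mathbf P)$. We claim that $\zeta_n^2$ is uniformly integrable under $\mathbf E\,E_\theta^Y$.

Cut $D'$ along a grid of mesh $k$, and write $\zeta_n=\sum_j\zeta_{n,j}$ accordingly. Separate the blocks one at a time, applying (13) to real and imaginary parts. For real $u$, this gives

$$\mathbf E\Big|E_\theta^Ye^{iu\zeta_n}-\prod_jE_\theta^Ye^{iu\zeta_{n,j}}\Big|\le u^2\alpha_k,\qquad\mathbf E\Big|E_\theta^Y\zeta_n^2-\sum_jE_\theta^Y\zeta_{n,j}^2\Big|\le\alpha_k.$$

Here $\alpha_k\to0$ by (12), because the proportion of sites $s$ for which $s$ and $s+t$ lie in different blocks is at most $K|t|/k$.

For fixed $k$ we have $\zeta_{n,j}=O(1/n)$, so the product equals $\exp(-\frac12u^2\sum_jE_\theta^Y\zeta_{n,j}^2)+o(1)$. Hence $\zeta_n$ converges in law to $N(0,v)$. Its second moment converges to $v$, which proves the claim.

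Now apply Proposition 1 with $R=n-3r$ and $V=D$. The Gibbs state is a mixture of the laws $\pi_D^Y(\cdot|x'')$, so the proposition compares it with $\pi_D^Y(\cdot|x')$. We have $\mathbf Ew\le Kn\,m(r)=O(1)$. For $p=1,2$ and $A\ge1$,

$$|\pi_D^Y(\zeta_n^p|x')-E_\theta^Y\zeta_n^p|\le KA^2\Big(\frac w{\log r}+e^{-\sqrt r}\Big)+(1+e^{Kw})\,E_\theta^Y\big(\zeta_n^2\,1_{|\zeta_n|>A}\big).$$

Let $n\to\infty$ and then $A\to\infty$. Since $w$ is tight, $\operatorname{var}\zeta_n\to v$ in probability.

#### 4.4.3. Last Step

For large $n$, the remainder $g=\xi\cdot\Lambda_D'-\sum_{s\in D'}f_s$ depends only on $x'$ and on the coordinates in $B=D\setminus Q_{n-5r}$. Its single site oscillations are bounded. By (13) and the FKG inequality,

$$\operatorname{var}g\le K|B|+K\sum_{s\in B}\sum_{t\in D}\operatorname{cov}(\sigma_s,\sigma_t)=K|B|+K\sum_{s\in B}\frac\partial{\partial\theta_1}\pi_D^Y(\sigma_s|x').$$

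Each derivative is nonnegative, and its integral in $\theta_1$ is at most the oscillation of $\varphi$. This is where we use that $x'$ does not depend on $\theta$. Hence $\int_{\mathcal K}\operatorname{var}g\,d\theta\le K\eta|D|$.

The standard deviations of $\xi\cdot\Lambda_D'$ and $|D'|^{1/2}\zeta_n$ differ by at most that of $g$. Also $|D'|/|D|\to(1-4\eta)^2$, and the second step applies to almost every $\theta$. Letting $n\to\infty$ and then $\eta\to0$, we get $|D|^{-1}\operatorname{var}(\xi\cdot\Lambda_D')\to v$ in $d\theta\otimes\mathbf P$ measure on $\mathcal K$. ∎

### 4.5. Remarks

An exceptional set cannot be avoided in Theorem 2. For the nearest neighbour Ising ferromagnet, $\mathcal R^0$ is the complement of the half line where the field vanishes and the coupling is at least critical. Off this half line the pressure is analytic (Ott [12]), and on it the influence of the edge is not rapidly decreasing. Theorem 1 thus covers every true parameter off the half line.

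Necessity is asserted for each term of (2) separately, since singularities may cancel in the difference. For instance, $L_D=0$ when $b$ is constant.

The plane is essential to the proof. In dimension $d$, the first step still gives only $m(r)=O(1/r)$, while the second would require $m(r)=o(r^{1-d}\log r)$. For potentials which are not attractive, such as the Potts model with three or more colours, we only obtain that (c) implies (d).

## 5. Practical Remarks

The stability of the algorithm in [15] relies on concavity of the log-likelihood around its maximum. Since the convergence in Theorem 1 is uniform, it gives a domain of concavity which does not shrink as the observation window grows.

**Corollary.** *Under the hypotheses of Theorem 1, suppose that $I_*$ is positive definite. There is a ball centred at $\theta_*$ with the following property. Almost surely, for all large $n$ and all edge conditions, the log-likelihood is strictly concave on this ball and has exactly one critical point there. This point tends to $\theta_*$, uniformly in the edge condition.*

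*Proof.* By Theorem 1, on a small closed ball we have $L_D\le-c\,\mathrm{Id}$ for large $n$. The normalized log-likelihood converges uniformly there to $p^b-p^0$. This limit is therefore strictly concave on the ball, and it is maximal at $\theta_*$ by Result 2(ii). The maximizers over the ball thus converge to $\theta_*$, and they are eventually interior. ∎

For attractive models with finite susceptibility at $\theta_*$, strong interaction is therefore no obstacle to local concavity. Positivity of $I_*$ remains a hypothesis on the observation, and our results do not exclude other local maxima away from $\theta_*$.

## References

1. Aizenman, M., Harel, M., Peled, R.: Exponential decay of correlations in the 2D random field Ising model. J. Stat. Phys. **180**, 304–331 (2020)
2. Aizenman, M., Peled, R.: A power-law upper bound on the correlations in the 2D random field Ising model. Commun. Math. Phys. **372**, 865–892 (2019)
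3. van den Berg, J.: A constructive mixing condition for 2-D Gibbs measures with random interactions. Ann. Probab. **25**, 1316–1333 (1997)
4. Comets, F., Gidas, B.: Parameter estimation for Gibbs distributions from partially observed data. Ann. Appl. Probab. **2**, 142–170 (1992)
5. Ding, J., Song, J., Sun, R.: A new correlation inequality for Ising models with external fields. Probab. Th. Rel. Fields **186**, 477–492 (2023)
6. Ding, J., Xia, J.: Exponential decay of correlations in the two-dimensional random field Ising model. Invent. Math. **224**, 999–1045 (2021)
7. Georgii, H.-O.: Gibbs measures and phase transitions. Berlin: de Gruyter 1988
8. Georgii, H.-O., Häggström, O., Maes, C.: The random geometry of equilibrium phases. In: Phase transitions and critical phenomena, vol. 18, pp. 1–142. London: Academic Press 2001
9. Martinelli, F., Olivieri, E.: Approach to equilibrium of Glauber dynamics in the one phase region. I. The attractive case. Commun. Math. Phys. **161**, 447–486 (1994)
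10. Martinelli, F., Olivieri, E., Schonmann, R.H.: For 2-D lattice spin systems weak mixing implies strong mixing. Commun. Math. Phys. **165**, 33–47 (1994)
11. Newman, C.M.: A general central limit theorem for FKG systems. Commun. Math. Phys. **91**, 75–80 (1983)
12. Ott, S.: Weak mixing and analyticity of the pressure in the Ising model. Commun. Math. Phys. **377**, 675–696 (2020)
13. Rebeschini, P., van Handel, R.: Phase transitions in nonlinear filtering. Electron. J. Probab. **20**, no. 7 (2015)
14. Simon, B.: Correlation inequalities and the decay of correlations in ferromagnets. Commun. Math. Phys. **77**, 111–126 (1980)
15. Younes, L.: Parametric inference for imperfectly observed Gibbsian fields. Probab. Th. Rel. Fields **82**, 625–645 (1989)
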